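# Collusion in linear Cournot oligopolies with shared capacities is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated multimarket Cournot oligopolies with affine demand, linear costs and linear capacity constraints, given by exact rational data. For every fixed rational discount factor in $(0,1)$, no algorithm decides whether the firms can collude. This holds with six firms. With an unrestricted number of firms, it also holds when each constraint involves at most two markets. In the positive instances, trigger strategies raise every firm's profit in every period. In the negative instances, static Nash play is the only equilibrium outcome, even with randomization, communication and arbitrary monitoring. We also construct a six-firm oligopoly in which collusion is possible, yet every pure-strategy equilibrium path other than static Nash play is noncomputable. For stationary outputs supported by trigger strategies, the existence of a Pareto improvement is complete for the existential theory of the reals.

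## 1. Introduction

Producers who meet in the same markets day after day may sustain profits above the static Nash level without an enforceable agreement [7]. Wholesale electricity is a standard example. An analyst who reviews a merger or a market design would like to determine, from data on demand, costs and capacities, whether this can happen.

Harrington, Hobbs, Pang, Liu and Roch [9], building on [8], approached the question through optimization. They maximize the Nash bargaining objective over the set $\Omega_\delta$ of stationary outputs that trigger strategies support. They prove convexity for one market under a condition on capacities, and give bounding procedures for several markets. Liu and Hobbs [13] carry the model to transmission networks. The analysis in [9] rests on two restrictions: output is constant over time, and some element of $\Omega_\delta$ is assumed to benefit every firm. Behind both lies a more basic question. Can the firms collude at all?

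We show that no algorithm answers this question in the model of [9], with linear costs and capacities shared among markets. The failure is not an artifact of the solution concept, since our negative instances admit no collusion under any information structure. We also show that stationarity can exclude all collusion. In one six-firm oligopoly, $\Omega_\delta$ contains only the Nash output and collusion is possible, but no deterministic program can generate a collusive equilibrium path. Finally, we determine the exact complexity of the existence assumption made in [9]. These are worst-case results for exact data, and the number of markets grows with the instance.

Equilibrium payoff sets of repeated games have a recursive description [2] that underlies numerical approximation schemes [12]. Earlier negative results concern other models or other questions. Finding an equilibrium of a three-player repeated game is PPAD-hard [5]. A computable strategy need not have a computable best response [16]. Equilibrium problems with payoff constraints are undecidable for multiplayer stochastic games [17]. For discounted games on graphs, they are at least as hard as the open target discounted-sum problem [6]. Maymin [14] gives NP-hardness results for collusion under succinctly described stochastic demand. Our games have no state variable and no uncertainty, and the static equilibrium solves a convex quadratic program.

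The proofs start by pooling incentive constraints, in the spirit of Bernheim and Whinston [3]. We construct markets in which the pooled constraint has no slack. In the long run, each firm's sacrifice in one period must then be repaid exactly in the next. Thus each firm enforces one equation between consecutive outputs, and we show that these equations can be programmed. The encoding of Turing machines by planar affine maps is due to Moore [15]. Its combination with Hooper's theorem [10] follows Blondel et al. [4].

Section 2 states the results. Section 3 develops the pooling argument, and Section 4 gives two constructions of markets. Section 5 proves the theorems.

## 2. The model and the main results

There are firms $f\in\mathcal F=\{0,\dots,r\}$ and $N$ markets. Firm $f$ chooses $q_f$ in a bounded set
$$X_f=\{q_f\in\mathbb R^N_+ : A_fq_f\le \mathrm{CAP}_f\},\qquad A_f\ge0,\quad \mathrm{CAP}_f\ge 0 .$$
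With $Q=\sum_f q_f$, prices and payoffs are
$$p(Q)=\alpha-\mathrm{Diag}(\beta)Q,\qquad \pi_f(q)=(p(Q)-c_f)^Tq_f ,$$
where $\alpha,\beta,c_f$ are positive vectors. All data are rational. We call this an *oligopoly*. Its constraints are *paired* if each has the form $q_{fi}\le \mathrm{CAP}$ or $q_{fi}+q_{fj}\le\mathrm{CAP}$, and the pairs $\{i,j\}$ of any one firm are disjoint.

The static Nash equilibrium $q^{\rm N}$ is unique [9, Section 2.1]. Write $\pi_f^{\rm N}=\pi_f(q^{\rm N})$, and let $\pi_f^*(q_{-f})$ be the best-response payoff. Throughout, $\delta\in(0,1)$ is a fixed rational number, and
$$\Omega_\delta=\Big\{q\in \prod_fX_f:\ \pi_f(q)\ge(1-\delta)\pi_f^*(q_{-f})+\delta\pi_f^{\rm N}\ \ \forall f\Big\}.$$
A *Pareto improvement* is a point $q\in\Omega_\delta$ with $\pi_f(q)>\pi_f^{\rm N}$ for all $f$.

In the repeated game, past outputs are observed and firm $f$ receives $\sum_{t\ge1}\delta^{t-1}\pi_f(q^t)$. An *extension* is any game with perfect recall that has the same simultaneous output choices and the same payoffs. In an extension the firms may randomize. Between periods they may exchange messages and receive arbitrary signals, in addition to or instead of observing the past. This covers public randomization, private monitoring and mediators.

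We call an oligopoly

- *strongly collusive* if some deterministic path with $\pi_f(q^t)\ge\pi_f^{\rm N}+1$ for all $f,t$ is supported in a subgame perfect equilibrium by permanent reversion to $q^{\rm N}$;
- *strongly competitive* if, in every Nash equilibrium of every extension, $q^t=q^{\rm N}$ almost surely for all $t$.

**Theorem 1.** *No algorithm distinguishes strongly collusive from strongly competitive oligopolies, even if the input is promised to be of one of these kinds. This holds in each of the following classes:*

*(a) oligopolies with six firms;*

*(b) oligopolies with paired constraints and any number of firms.*

Consider the Nash bargaining objective, the product of the firms' average gains over $\pi^{\rm N}$. Its supremum over equilibria is at least $1$ in the first kind of oligopoly and $0$ in the second. It therefore cannot be approximated within any factor.

A path is *computable* if an algorithm, given $t$ and a rational $\varepsilon>0$, returns $q^t$ to within $\varepsilon$.

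**Theorem 2.** *There is a strongly collusive oligopoly with six firms in which every pure-strategy Nash equilibrium path, other than the constant path $q^{\rm N}$, is neither computable nor eventually periodic. In particular, $\Omega_\delta=\{q^{\rm N}\}$.*

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities.

**Theorem 3.** *Deciding whether a Pareto improvement exists is $\exists\mathbb R$-complete when the number of firms is part of the input, even for paired constraints.*

## 3. Balanced oligopolies

### 3.1. Designs

Write $\langle x,y\rangle=x^T\mathrm{Diag}(\beta)y$, and let $\mathbf 1$ be a vector of ones. A *design* consists of slopes $\beta$, a polytope $U\ni0$, and the following rational data for each firm:

- a weight $\lambda_f>0$ and a linear form $d_f$;
- an injective matrix $E_f$ with $\mathbf 1^TE_f=0$;
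- a vector $a_f$ with $a_f+E_fU\subseteq\mathbb R^N_+$.

The vector $a_f$ will be the firm's Nash output, and $E_fu_f$ a reallocation of that output among markets. For $u=(u_f)\in U^{r+1}$, define the *benefit* that firm $f$ receives and the *sacrifice* that it makes:
$$B_f(u)=-\Big\langle a_f,\sum_{g\ne f}E_gu_g\Big\rangle,\qquad T_f(u)=d_f(u_f)+\Big\langle E_fu_f,\sum_gE_gu_g\Big\rangle .\tag{1}$$
Put
$$B=\sum_f\lambda_fB_f,\qquad F=\sum_f\lambda_f(T_f-\delta B_f).$$
The design is *balanced* if the following hold on $U^{r+1}$:

- $B_f\ge0$ and $T_f\ge0$ for all $f$;
- $B(u)>0$ for $u\ne0$;
- $F\ge0$, and $F(u)=0$ only if all the $u_f$ are equal.

Square brackets denote values on the diagonal, so that $T_f[v]=T_f(v,\dots,v)$.

To obtain an oligopoly, let
$$X_f=\{q_f\ge0: q_f\le a_f+E_fv\text{ for some }v\in U\}.$$
This polytope is closed under decreasing coordinates. It therefore has a description with nonnegative coefficients, which can be computed by projection. For $q_f\in X_f$, let $u_f$ be the admissible $v$ of least norm, a Borel function of $q_f$. Let $z_f=\mathbf 1^T(a_f-q_f)\ge0$ be the firm's idle capacity, and put $z=\sum_fz_f$. If $z_f=0$, then $q_f=a_f+E_fu_f$.

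**Proposition 1.** *For a balanced design one can compute $\alpha$ and $(c_f)$ such that prices are always positive, $q^{\rm N}=a$, and the following hold for all feasible $q$.*

*(a) $\pi_f(a_f,q_{-f})-\pi_f^{\rm N}\ge B_f(u)$.*

*(b) $\pi_f(q)-\pi_f^{\rm N}=B_f(u)-T_f(u)-e_f(q)$, where $\sum_f\lambda_fe_f\ge z$ and $|e_f|\le Cz$ for a constant $C$.*

*(c) If $z=0$, then $\pi_f^*(q_{-f})-\pi_f^{\rm N}=B_f(u)$.*

*Proof.* Choose $\nu_f$ with $\nu_f^TE_fv=d_f(v)$ for all $v$. For a scalar $M$, set
$$c_f=p\Big(\sum_ga_g\Big)-\mathrm{Diag}(\beta)a_f+\nu_f-M\mathbf 1 .$$
With $x=q-a$, expansion gives
$$\pi_f(q)-\pi_f(a)=\Big\{-\Big\langle a_f,\sum_{g\ne f}x_g\Big\rangle-\nu_f^Tx_f-\Big\langle x_f,\sum_gx_g\Big\rangle\Big\}-Mz_f .\tag{2}$$
On the feasible set, the braces have an $\ell_1$-Lipschitz constant $L$ that is independent of $f$, $M$ and $\alpha$. Each vector $E_gu_g-x_g$ is nonnegative and has coordinate sum $z_g$. Replacing every $x_g$ by $E_gu_g$ turns the braces into $B_f(u)-T_f(u)$. Hence $|e_f-Mz_f|\le Lz$. Taking
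$$M=L+\frac{1+L\sum_f\lambda_f}{\min_f\lambda_f}$$
gives (b), with $\pi_f(a)$ in place of $\pi_f^{\rm N}$. Part (a), with the same replacement, follows from (2) and $a_f\ge0$.

If the rivals of $f$ have no idle capacity, then $e_f\ge(M-L)z_f\ge0$. Since $T_f\ge0$, firm $f$ gains at most $B_f(u)$ over $\pi_f(a)$, and $q_f=a_f$ attains this bound. Thus $a=q^{\rm N}$, and (c) holds. Finally, take $\alpha$ large enough to make all prices and costs positive. □

### 3.2. Exact repayment

An *exact path* is a sequence $v^t\in U$ with
$$T_f[v^t]=\delta B_f[v^{t+1}]\qquad\forall f,t.$$
An *exact process* is a random sequence in $U$ such that, almost surely,
$$F[v^t]=0,\qquad T_f[v^t]=\delta\,\mathbb E\big(B_f[v^{t+1}]\mid v^t\big)\qquad\forall f,t .$$
A constant exact path is an exact process.

**Proposition 2.** *The oligopoly of a balanced design has the following properties.*

*(a) For an exact path, reversion to $q^{\rm N}$ supports the outputs $q_f^t=a_f+E_fv^t$ in a subgame perfect equilibrium. Firm $f$ gains $B_f[v^t]-T_f[v^t]$ in period $t$.*

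*(b) If every exact process is almost surely zero, the oligopoly is strongly competitive.*

*(c) $\Omega_\delta$ consists of the outputs associated with constant exact paths.*

*Proof.* (a) The discounted gains of firm $f$ from period $t$ onward telescope to $B_f[v^t]$. By Proposition 1(c), this equals its gain from the best deviation followed by reversion.

(b) Fix a Nash equilibrium of an extension, and define
$$G_f^t=\sum_{s\ge t}\delta^{s-t}\big(\pi_f(q^s)-\pi_f^{\rm N}\big),\qquad S_f^t=G_f^t-B_f(u^t).$$
On any event determined by $q_f^1,\dots,q_f^t$, firm $f$ can discard the prescribed $q_f^t$ and produce $a_f$ from period $t$ onward. By Proposition 1(a), it then gains at least $B_f(u^t)$ in period $t$ and at least zero in each later period. Therefore
$$\mathbb E(S_f^t\mid q_f^1,\dots,q_f^t)\ge0 .\tag{3}$$

Let $V^t=\mathbb E\sum_f\lambda_fG_f^t$, so that $V^t\ge\mathbb E B(u^t)\ge0$. Proposition 1(b) yields the identities
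$$S_f^t-\delta S_f^{t+1}=\delta B_f(u^{t+1})-T_f(u^t)-e_f(q^t),\tag{4}$$
$$\delta(V^{t+1}-V^t)=(1-\delta)\sum_f\lambda_f\,\mathbb E S_f^t+\mathbb E F(u^t)+\mathbb E\sum_f\lambda_fe_f(q^t).\tag{5}$$
The three terms on the right of (5) are nonnegative, and $V^t$ is bounded. Hence $V^t$ is nondecreasing and has a limit $V^\infty$. Moreover, $\mathbb ES_f^t$, $\mathbb EF(u^t)$ and $\mathbb Ez^t$ tend to zero, and $\mathbb EB(u^t)\to V^\infty$.

Let $\chi$ be continuous on $U$. By (3), the expectations of $\chi(u_f^t)S_f^t$ and $\chi(u_f^t)S_f^{t+1}$ are at most $\|\chi\|_\infty\mathbb ES_f^t$ and $\|\chi\|_\infty\mathbb ES_f^{t+1}$ in absolute value. Thus (4) gives
$$\mathbb E\big[\chi(u_f^t)\big(\delta B_f(u^{t+1})-T_f(u^t)\big)\big]\to0 .\tag{6}$$

By compactness, the laws of the shifted sequences $(u^{t+1},u^{t+2},\dots)$ converge weakly along a subsequence. In the limit $F$ vanishes almost surely, so all firms have a common coordinate $v^j$ at each time $j$. By (6), $(v^j)$ is an exact process, and $\mathbb EB[v^1]=V^\infty$.

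The hypothesis now forces $V^\infty=0$, so $V^t=0$ for all $t$. Then $u^t=0$ almost surely, and $z^t=0$ almost surely by (5). Hence $q^t=a$.

(c) If $q\in\Omega_\delta$, Proposition 1(a),(b) give $\delta B_f-T_f-e_f\ge0$ for all $f$. The weighted sum of these quantities is at most $-F-z$. So all of them vanish, and $F=z=0$. This gives a constant exact path. The converse follows from Proposition 1(b),(c). □

## 4. Programming the incentive constraints

A *quadratic system with $k$ equations* consists of the following rational data:

- a nonempty polytope $P\subset\mathbb R^m$, given by inequalities;
- a polynomial $\gamma$ of degree at most two that is nonnegative on $P$;
- a map $\tau:\mathbb R^m\to\mathbb R^k$ of degree at most two;
- an affine map $\varphi:\mathbb R^m\to\mathbb R^k$.

Let $Z=\{w\in P:\gamma(w)=0\}$. A *trajectory* is an infinite sequence in $Z$ with $\tau(w^t)=\varphi(w^{t+1})$. A *random trajectory* is a random sequence in $Z$ with $\tau(w^t)=\mathbb E(\varphi(w^{t+1})\mid w^t)$.

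In both designs below, $\lambda_0=\lambda$ is small, and $\lambda_f=1$ for $f\ge1$. Unequal weights are what allow quadratic terms to survive on the zero set of $F$.

### 4.1. Paired constraints

**Proposition 3.** *From a quadratic system one can compute, in polynomial time, an oligopoly with paired constraints such that:*

*(a) if the system has a trajectory, the oligopoly is strongly collusive;*

*(b) if the system has no random trajectory, the oligopoly is strongly competitive;*

*(c) if the system has a constant trajectory, a Pareto improvement exists, and otherwise $\Omega_\delta=\{q^{\rm N}\}$.*

*Proof.* **Step 1: a normal form.** Change coordinates so that $P\subseteq[0,1]^m$. Let $x_1,\dots,x_n$ comprise the coordinates of $w$, the means $(w_i+w_j)/2$, and the slacks of the inequalities defining $P$, scaled to lie in $[0,1]$ on $P$. Since
$$w_iw_j=2\Big(\frac{w_i+w_j}2\Big)^2-\frac{w_i^2+w_j^2}2,$$
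every quadratic in $w$ becomes a quadratic in $x$ without cross terms.

Add variables $x_{n+1},\dots,x_{2n}$, $\bar x_1,\dots,\bar x_{2n}$ and $\sigma$. Let $v=(\sigma,x,\bar x)$ range over $U=[0,1]^{4n+1}$. List the following equations, multiplying every constant term by $\sigma$:

- the $k$ equations of the system, and $\sigma^t=\sigma^{t+1}$;
- the static equations $\sigma^2=\sigma$, $x_j+\bar x_j=\sigma$ and $\gamma=0$, and the definitions of the means and slacks.

Append the negative of their sum. We obtain $r$ equations $\tau_f(v^t)=\varphi_f(v^{t+1})$, $f=1,\dots,r$, where $\varphi_f=0$ for a static equation. They satisfy
$$\tau_f(v)=\ell_f(v)+\sum_j\mu_{fj}v_j^2,\qquad \sum_f\tau_f=\sum_f\varphi_f=0,$$
with $\ell_f$ and $\varphi_f$ linear. Scale all equations by a common factor so that $|\mu_{fj}|\le1/r$. Then the numbers $\kappa_{fj}=1/r-2\mu_{fj}/3$ are positive, and $\sum_f\kappa_{fj}=1$.

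**Step 2: the markets.** Take $\lambda=1/7$. For each coordinate $j$ of $v$, create a market $h_j$ with slope $1$, a market $o_{0j}$ with slope $1/7$, and markets $o_{fj}$ with slopes $1/\kappa_{fj}$ for $f\ge1$. The matrices $E_f$ act as follows. Firm $f\ge1$ moves $\kappa_{fj}u_{fj}$ units from $h_j$ to $o_{fj}$. Firm $0$ moves $\frac72u_{0j}$ units from $o_{0j}$ to $h_j$.

Put $K=1+3n/2$. For a large constant $D$ and $f\ge1$, prescribe
$$d_f(v)=D\mathbf 1^Tv+\ell_f(v)+\frac{3K}{2r}\sigma,\qquad \lambda d_0(v)=rD\mathbf 1^Tv,$$
$$\delta B_f(u)=D\mathbf 1^Tu_0+\varphi_f(u_0),\qquad \delta\lambda B_0(u)=\sum_{f\ge1}d_f(u_f).$$
For $D$ large, all coefficients of these forms are positive.

We now choose $a_f$ to produce these benefits. Write $\hat a_{fi}=\beta_ia_{fi}$. By (1), for $g\ne f$ the coefficient of $u_{gj}$ in $B_f$ is
$$\kappa_{gj}(\hat a_{f,h_j}-\hat a_{f,o_{gj}})\quad\text{if } g\ge1,\qquad \tfrac72(\hat a_{f,o_{0j}}-\hat a_{f,h_j})\quad\text{if } g=0.$$
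For $f\ge1$, set $a_{f,h_j}=\kappa_{fj}$ and $a_{f,o_{fj}}=0$. For firm $0$, set $a_{0,o_{0j}}=7/2$ and take $a_{0,h_j}$ large. The prescribed coefficients determine the remaining entries, and these are nonnegative. Each $X_f$ is a product of intervals and of planar sets, each cut out by a bound on a sum and at most one individual bound. Hence the constraints are paired.

**Step 3: balance.** Let $\bar u_j=\sum_{f\ge1}\kappa_{fj}u_{fj}$. From (1),
$$T_f=d_f(u_f)+\sum_j\kappa_{fj}u_{fj}\big(\bar u_j+u_{fj}-\tfrac72u_{0j}\big),\qquad \lambda T_0=\lambda d_0(u_0)+\sum_ju_{0j}\big(2u_{0j}-\tfrac12\bar u_j\big).$$
These are nonnegative for $D$ large. The linear terms of $F$ cancel, leaving
$$F=\sum_j\Big[\sum_{f\ge1}\kappa_{fj}(u_{fj}-\bar u_j)^2+2(\bar u_j-u_{0j})^2\Big].$$
So the design is balanced. On the diagonal, for $f\ge1$,
$$T_f[v]=D\mathbf 1^Tv+\tau_f(v)+\frac3{2r}(K\sigma-|v|^2),\qquad \delta B_f[v]=D\mathbf 1^Tv+\varphi_f(v),\tag{7}$$
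while
$$\lambda T_0[v]=rD\mathbf 1^Tv+\tfrac32|v|^2,\qquad \delta\lambda B_0[v]=rD\mathbf 1^Tv+\tfrac32K\sigma .$$

**Step 4: the correspondence.** Lift $w\in Z$ to $v$ by setting $\sigma=1$ and $\bar x=\mathbf 1-x$. The sum $\sum_{j\le n}(x_j^2+\bar x_j^2)$ lies in $[n/2,n]$. We can therefore choose $x_{n+1},\dots,x_{2n}$ so that $|v|^2=K$. Since $\mathbf 1^Tv=2n+1$, trajectories lift to exact paths, and constant trajectories lift to constant ones. Every gain $B_f-T_f$ is at least $D(1/\delta-1)$ minus a constant independent of $D$. It exceeds $1$ for $D$ large.

Conversely, consider an exact process. By (7), the quantity
$$\tau_f(v^t)-\mathbb E(\varphi_f(v^{t+1})\mid v^t)$$
is the same for all $f\ge1$. Its sum over $f$ is zero, so it vanishes. Hence the static equations hold almost surely, and $\sigma^t\in\{0,1\}$ is constant in $t$. If $\sigma^t=0$, then $v^t=0$. If the event $\sigma^1=1$ has positive probability, then, conditioned on it, $(w^t)$ is a random trajectory.

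Proposition 2 now gives (a)–(c). All the constants, including those of Proposition 1, can be computed in polynomial time. □

### 4.2. Few firms

The second design uses one firm per equation and two more. It also forces pure equilibria to approach trajectories at a prescribed rate.

**Proposition 4.** *From a quadratic system with $k$ equations and a rational $\eta\in(0,1)$, one can compute an oligopoly with $k+2$ firms that satisfies (a) and (b) of Proposition 3 and has the following property. For every pure-strategy Nash equilibrium path other than the constant path $q^{\rm N}$, there are points $w^t\in P$ with*
$$\gamma(w^t)+|\tau(w^t)-\varphi(w^{t+1})|=O(\eta^t).\tag{8}$$
*These points differ by $o(1)$ from a fixed rational affine function of $q^t$.*

*Proof.* **Step 1: the design.** Scale $P$ into the unit ball, and let
$$U=\{\sigma\,(1,w,\zeta): 0\le\sigma\le1,\ w\in P,\ 0\le\zeta\le1\}.$$
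Write $\sigma_f$ for the first coordinate of $u_f$, so that $|u_f|^2\le3\sigma_f^2$. Using the first coordinate, homogenize $\gamma$ and the components $\tau_f$ to quadratic forms, and the components $\varphi_f$ to linear forms. Then $\gamma\ge0$ on $U$. Put $r=k+1$, $\tau_r=-\sum_{f\le k}\tau_f$ and $\varphi_r=-\sum_{f\le k}\varphi_f$.

Fix a rational $\lambda$ with $0<\lambda\le1/60$ and $17\lambda\le\eta^2$. Choose $R$ large, with $2|\tau_f(v)|\le R|v|^2$ for all $v$ and $f$. Then choose $D$ large, with $\lambda D\ge10R$. Let $(\cdot,\cdot)_f$ be the inner product with
$$|v|_f^2=R|v|^2-\tau_f(v).$$
Here and below, $f$ runs over $1,\dots,r$. Prescribe
$$T_f=\frac{(u_f,(1+\lambda)u_f-2u_0)_f}{1-\lambda}+D\sigma_f\big[4(1-\sigma_0)+\lambda+16\lambda\sigma_f\big]+2R\sigma_f,$$
$$\lambda T_0=\gamma(u_0)+\sum_f\Big\{\frac{(u_0,(1+\lambda)u_0-2\lambda u_f)_f}{1-\lambda}+D\sigma_0\big[1+\sigma_0+4\lambda(1-\sigma_f)\big]-2R\sigma_0\Big\},$$
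$$\delta B_f=17\lambda D\sigma_0+\varphi_f(u_0),\qquad\delta\lambda B_0=2D\sum_f\sigma_f .$$

We check that these functions have the form (1). For every firm $g$, including $g=0$, we have $T_g=d_g(u_g)+u_g^T(Hu)_g$ with $d_g$ linear. The terms coupling $u_0$ and $u_f$ are the same in $T_0$ and $T_f$, so $H$ is symmetric. Moreover,
$$u^THu=\sum_f\frac{(1+\lambda)|u_f|_f^2-4(u_f,u_0)_f+(1+1/\lambda)|u_0|_f^2}{1-\lambda}+\frac D\lambda\sum_f(\sigma_0-4\lambda\sigma_f)^2+\frac{\gamma(u_0)}\lambda .$$
Since $(1+\lambda)(1+1/\lambda)>4$, the first sum is at least $cR|u|^2$, where $c>0$ depends only on $\lambda$. Thus $H$ is positive definite for $R$ large, whatever the value of $D$.

Rational elimination gives $H=\sum_i2\beta_i\varepsilon_i\varepsilon_i^T$ with $\beta_i>0$. For each $i$, create two markets with slope $\beta_i$, and let the corresponding rows of $E=[E_0\cdots E_r]$ be $\varepsilon_i^T$ and $-\varepsilon_i^T$. Then
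$$E^T\mathrm{Diag}(\beta)E=H,\qquad \mathbf 1^TE=\beta^TE=0 .$$
The matrix $E$ has full column rank. For each firm $g$, we can therefore solve for a vector $a_g$ that gives the prescribed $B_g$ and satisfies $\langle a_g,E_g\,\cdot\,\rangle=0$. Adding a multiple of $\mathbf 1$ preserves these equations and ensures $a_g+E_gU\ge0$.

**Step 2: balance.** We have $|(u_f,u_0)_f|\le\frac92R\sigma_f\sigma_0$. Together with $\lambda D\ge10R$, this gives $T_f\ge0$ and $T_0\ge0$. For $D$ large, $B_f\ge0$. Also,
$$\delta B=D\sum_f(17\lambda\sigma_0+2\sigma_f),$$
which is positive for $u\neq0$. Summation gives
$$F=\gamma(u_0)+\frac{1+\lambda}{1-\lambda}\sum_f|u_f-u_0|_f^2+D\sum_f\psi(\sigma_0,\sigma_f),\tag{9}$$
where
$$\psi(x,y)=(1+x+4\lambda)x(1-y)+(2-x)y(1-x)+(17\lambda+2R/D)(y-x)-16\lambda y(1-y).$$
On the unit square,
$$y-x=y(1-x)-x(1-y),\qquad y(1-y)\le x(1-y)+y(1-x).$$
Since $2R/D\le\lambda$, it follows that
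$$\psi(x,y)\ge(1+x-30\lambda)\,x(1-y)+y(1-x).\tag{10}$$
So the design is balanced. Furthermore, $F[v]=0$ only if $v=0$ or $v=(1,w,\zeta)$ with $w\in Z$.

**Step 3: the correspondence.** For $v=(1,w,\zeta)\in U$ we have
$$T_f[v]=17\lambda D+\tau_f(w)-R(|v|^2-2),\qquad \delta B_f[v]=17\lambda D+\varphi_f(w),\tag{11}$$
$$\lambda T_0[v]=2rD+\gamma(w)+rR(|v|^2-2),\qquad\delta\lambda B_0[v]=2rD .$$
With $\zeta=\sqrt{1-|w|^2}$, trajectories lift to exact paths. All gains exceed $1$ for $D$ large.

For an exact process, the weighted sum of the repayment equations reads $B[v^t]=\mathbb E(B[v^{t+1}]\mid v^t)$. So $\sigma^t\in\{0,1\}$ is almost surely constant in $t$. On the event $\sigma^1=1$, subtract from the equation of each firm $f\ge1$ the average of these $r$ equations. By (11), this leaves $\tau_f(w^t)=\mathbb E(\varphi_f(w^{t+1})\mid v^t)$. Proposition 2 gives (a) and (b).

**Step 4: the rate.** Consider a pure equilibrium path other than the constant path $q^{\rm N}$. Relations (3)–(5) hold without expectations, and the proof of Proposition 2(b) shows that $V^\infty>0$.

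Let $W=rD(17\lambda+2)/\delta$, the maximum of $B$. Every limit point of $(u^t)$ has $F=0$ and $B=V^\infty>0$. Hence every firm's $\sigma$-coordinate tends to $1$, and $V^\infty=W$. Put $Y^t=W-V^t$, so that
$$0\le Y^t\le W-B(u^t).$$
For $x,y\ge1-\lambda$, inequality (10) implies
$$\psi(x,y)\ge(1-17\lambda)\big[2(1-y)+17\lambda(1-x)\big].$$
For large $t$ we therefore have
$$F(u^t)\ge(1-17\lambda)\,\delta\,\big(W-B(u^t)\big)\ge(1-17\lambda)\,\delta Y^t .$$
By (5), $Y^{t+1}\le17\lambda Y^t$, so $Y^t=O(\eta^{2t})$. By (5) again, $F(u^t)$, $z^t$ and the slacks $S_g^t$ of all firms are $O(\eta^{2t})$.

For large $t$, set $v^t=u_0^t/\sigma_0^t=(1,w^t,\zeta^t)$. From (9) and (10), we get $\gamma(w^t)=O(\eta^{2t})$ and $|u_g^t-v^t|=O(\eta^t)$ for every firm $g$. Then (4) gives
$$T_f[v^t]-\delta B_f[v^{t+1}]=O(\eta^t).$$
Subtracting the average over $f\ge1$ and using (11) proves (8). Finally, $E_0v^t=q_0^t-a_0+o(1)$ and $E_0$ is injective, which proves the last assertion. □

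The collusion constructed in Proposition 4 harms consumers. Let $\Delta=Q-Q^{\rm N}$. Consumer surplus $\frac12\langle Q,Q\rangle$ changes by $-\sum_gB_g+\frac12\langle\Delta,\Delta\rangle$. This is negative, because $d_g\ge0$ on $U$ and therefore $\langle\Delta,\Delta\rangle\le\sum_gT_g<\sum_gB_g$.

## 5. Proofs of the main results

### 5.1. Turing machines as quadratic systems

A configuration of a Turing machine consists of any state and any contents of its two-way infinite tape. It is *immortal* if the machine never halts when started from it. We use two published results.

- **Hooper [10].** It is undecidable whether a given Turing machine has an immortal configuration.
- **Jeandel [11].** There is a Turing machine that has an immortal configuration but no computable one.

We may assume that the head moves at every step, since a stationary step can be replaced by two moves. We also discard machines that have no transitions.

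Regard the two halves of the tape as stacks. Call the pair (state, scanned symbol) the *control*, and number the controls $0,1,2,\dots$. An *instruction* $I$ consists of a nonhalting control $c$ and a symbol $b$. It pops $b$ from the stack toward which the head moves, pushes a symbol $b'$ on the other stack, and enters a control $c'$.

Let the symbols be $0,\dots,\rho/2-1$, where $\rho$ is even. Encode a stack $b_1b_2\cdots$ by $\sum_j2b_j\rho^{-j}\in[0,1]$. Encode a configuration by the point $s\in\mathbb R^2$ formed by its two stack codes, with $2c$ added to the first.

For each instruction $I$, define a rectangle $\Gamma_I$. The popped coordinate ranges over $[2b/\rho,(2b+1)/\rho]$, the other coordinate ranges over $[0,1]$, and the first coordinate is then shifted by $2c$. The instruction acts by an affine bijection $\Phi_I$ of the plane, which

1. removes the shift $2c$;
2. applies $x\mapsto\rho x-2b$ to the popped coordinate and $x\mapsto(x+2b')/\rho$ to the other;
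3. adds the shift $2c'$.

Both $\Phi_I$ and its inverse are $\rho$-Lipschitz.

**Proposition 5.** *Suppose that $s^t\in\Gamma_{I_t}$ and $|s^{t+1}-\Phi_{I_t}(s^t)|=O((2\rho)^{-t})$. Then the machine has an immortal configuration that is computable from the sequence $(I_t)$.*

*Proof.* Let $\Psi_t=\Phi_{I_{t-1}}\circ\dots\circ\Phi_{I_1}$. Consecutive points $\Psi_t^{-1}(s^t)$ differ by $O(2^{-t})$, so they converge to a point $s^*$. The orbit $\hat s^t=\Psi_t(s^*)$ satisfies $\hat s^{t+1}=\Phi_{I_t}(\hat s^t)$, and
$$|\hat s^t-s^t|=O\Big(\sum_{j\ge t}\rho^{j+1-t}(2\rho)^{-j}\Big)\to0 .$$
After discarding finitely many terms, $\hat s^t$ lies within $\varepsilon=1/(4\rho)$ of $\Gamma_{I_t}$ in each coordinate.

If $I_t$ enters the control $c'$, the first coordinate of $\hat s^{t+1}$ is within $1/4$ of $[2c',2c'+1]$. Hence $I_{t+1}$ has control $c'$.

Match each pop with the latest unmatched push on the same stack, if there is one. We claim that a matched pop returns the symbol that was pushed. Suppose that $b'$ was pushed and $b$ is popped. By induction on time, the intervening operations on this stack cancel in pairs. Just before the pop, the stack coordinate is therefore $(x+2b')/\rho$ with $x\in[-\varepsilon,1+\varepsilon]$. It lies within $\varepsilon$ of the intervals of both $b'$ and $b$. Intervals of distinct symbols are at least $1/\rho$ apart, so $b=b'$.

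Now load each stack with the symbols of its unmatched pops, in order, followed by zeros if there are only finitely many. From the first control and these stacks, the machine executes the whole sequence of instructions. This configuration is computable from $(I_t)$, given the number of unmatched pops on each stack when that number is finite. □

We associate a quadratic system with the machine. Its variables are scalars $y_I$, vectors $s_I\in\mathbb R^2$, and a scalar $\xi$. The polytope $P$ is given by
$$y_I\ge0,\qquad\sum_Iy_I=1,\qquad s_I\in y_I\Gamma_I,\qquad0\le\xi\le\Xi,$$
where $\Xi$ is a rational bound for $|s|^2$ on the rectangles. Write $\Phi_I(s)=L_Is+\Phi_I(0)$, and put
$$s=\sum_Is_I,\qquad s_+=\sum_I\big(L_Is_I+y_I\Phi_I(0)\big),\qquad\gamma=\sum_{I\ne J}y_Iy_J,$$
$$\tau=\big(s_+,\ |s_+|^2,\ |s|^2-\xi\big),\qquad\varphi=(s,\ \xi,\ 0).$$
There are $k=4$ equations. On $Z$, exactly one $y_I$ equals $1$, and then $s\in\Gamma_I$ and $s_+=\Phi_I(s)$.

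**Proposition 6.** *If the machine has an immortal configuration, this system has a trajectory. Otherwise it has no random trajectory.*

*Proof.* The codes of an infinite run, with $\xi=|s|^2$, form a trajectory.

Conversely, along a random trajectory the last equation gives $\xi^t=|s^t|^2$ almost surely. The other equations then give
$$\mathbb E(s^{t+1}\mid w^t)=s_+^t,\qquad\mathbb E(|s^{t+1}|^2\mid w^t)=|s_+^t|^2 .$$
The conditional variance of $s^{t+1}$ is therefore zero, and $s^{t+1}=s_+^t$ almost surely. Apply Proposition 5 to a sample path. □

### 5.2. The three theorems

*Proof of Theorem 1.* Given a machine, form its quadratic system. Apply Proposition 4 for part (a), or Proposition 3 for part (b). By Proposition 6, the oligopoly is strongly collusive if the machine has an immortal configuration, and strongly competitive otherwise. In part (a) there are $k+2=6$ firms. Hooper's theorem completes the proof. □

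*Proof of Theorem 2.* Apply Proposition 4 to the system of Jeandel's machine, with $\eta=1/(2\rho)$. The resulting oligopoly is strongly collusive.

Take a pure equilibrium path other than the constant path $q^{\rm N}$, and let $w^t$ satisfy (8). Let $I_t$ maximize $y_I^t$. Since
$$\gamma=1-\sum_Iy_I^2\ge1-\max_Iy_I,$$
we have $y_{I_t}^t=1-O(\eta^t)$. The point $\tilde s^t=s_{I_t}^t/y_{I_t}^t$ lies in $\Gamma_{I_t}$ and differs from $s^t$ by $O(\eta^t)$. Likewise, $\Phi_{I_t}(\tilde s^t)$ differs from $s_+^t$ by $O(\eta^t)$. By (8), the points $\tilde s^t$ satisfy the hypothesis of Proposition 5. Hence $(I_t)$ computes an immortal configuration, so $(I_t)$ is not computable.

By the last assertion of Proposition 4, for all large $t$ the instruction $I_t$ can be read from an approximation of $q^t$ of fixed precision. If the path were computable or eventually periodic, $(I_t)$ would be computable, a contradiction. Every element of $\Omega_\delta$ gives a constant equilibrium path, so $\Omega_\delta=\{q^{\rm N}\}$. □

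*Proof of Theorem 3.* The Nash equilibrium and the best responses are characterized by their Karush–Kuhn–Tucker conditions. The existence of a Pareto improvement is thus an existential sentence of polynomial length over the reals.

For hardness, it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$; see [1]. Take $P=[1/2,2]^m$, $\gamma=0$ and $\varphi=0$, and let $\tau$ be the vector of residuals of the equations. The constant trajectories are exactly the solutions, so Proposition 3(c) gives the reduction. □

## 6. Conclusion

For linear multimarket Cournot oligopolies with shared capacities, the existence of a stationary Pareto improvement is $\exists\mathbb R$-complete. Once output may vary over time, the existence of collusion is undecidable. A stationary model can report that no collusion exists in a market where it does.

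Three limitations should be noted.

1. Our collusive instances lie exactly at their critical discount factor. At any smaller factor $F$ is positive away from the origin, and Proposition 2(b) makes them strongly competitive. The theorems therefore do not preclude methods that tolerate a small change in $\delta$.
2. Theorem 2, unlike Theorem 1, concerns pure strategies only.
3. Both constructions use capacities shared among markets, and they use at least six firms for undecidability. We do not know whether collusion is decidable with a separate capacity in each market, or in duopoly.
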